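# On the Gap between SHAP Explanations and Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are independent, computing SHAP scores is polynomial-time equivalent to computing the expected value of the model. Over general Bayesian networks both tasks are #P-hard, and we ask whether they are still equivalent. The answer depends on precision. First, for every graphical model and every prediction function given by a circuit, any polynomial number of bits of a SHAP score can be computed with an oracle for expectations. Second, deciding whether a SHAP score exceeds $1/2$ is hard for $\mathrm{PP}^{\mathrm{PP}}$, the second level of the counting hierarchy. This holds for binary networks without latent variables, and for a classifier that returns a single feature. Unless the counting hierarchy collapses, comparing a score with a threshold is therefore strictly harder than inference, and strictly harder than computing the score to exponentially small error. Finally, we prove an upper bound that matches this hardness result up to randomization.

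## 1 Introduction

The SHAP explanation of Lundberg and Lee (2017) divides a prediction among the input features. It does so by averaging exponentially many conditional expectations of the model, each of which is an ordinary inference query. It is natural to ask whether the average is harder to compute than a single query.

Van den Broeck, Lykov, Schleich, and Suciu (2021) show that it is not when the distribution is fully factorized. They also define the *decision SHAP problem*, which compares a score with a threshold. They give one common lower bound for it, NP-hardness, over probabilistic circuits, Bayesian networks, Markov networks and factor graphs, and they prove that computing scores is #P-hard over empirical distributions. Other work has found more tractable cases and more #P-hard ones (Arenas et al. 2023; Marzouk et al. 2025).

These lower bounds do not separate SHAP from inference over general Bayesian networks, where inference is already #P-hard (Roth 1996). We know of no stronger lower bound for SHAP in this setting, and of no reduction from SHAP to inference. The difficulty is that a score is a sum of exponentially many *ratios* of #P functions, and counting classes are not known to be closed under division.

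We resolve the question with three results.

1. To finite precision, SHAP and expectations are equivalent over general graphical models. With an oracle for expectations, $b$ bits of a score can be computed in deterministic time polynomial in $b$ and the input size.

2. The decision SHAP problem over Bayesian networks is $\mathrm{PP}^{\mathrm{PP}}$-hard. So is deciding which of two features of a linear model has the larger score. Neither problem reduces to inference unless the counting hierarchy collapses.

3. The decision problem is complete for $\mathrm{PP}^{\mathrm{PP}}$ under randomized Cook reductions. For probabilistic circuits and empirical distributions it is complete for $\mathrm{PP}$ in the same sense.

The closest earlier lower bound concerns the same-decision probability, which is $\mathrm{PP}^{\mathrm{PP}}$-complete (Choi, Xue, and Darwiche 2012). That query applies a threshold to each posterior before averaging, so both levels of counting appear in its definition, and its value has polynomially many bits. SHAP has no inner threshold, and by our first result its extra hardness must lie beyond polynomially many bits. The first result is related to a theorem of de Campos, Stamoulis, and Weyland (2013), who reduce precise approximation of exponential sums to #P when each term is easy to approximate. Our terms are themselves #P-hard.

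A gap between approximation and exact comparison is familiar from the sum-of-square-roots problem. That problem reduces to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. Allender et al. (2009) place PosSLP in the counting hierarchy by Chinese remaindering, and Meiburg (2026) improves the bound to $\mathrm{BPP}^{\mathrm{PP}}$. The arithmetic in our Lemmas 6 and 10 belongs to this line of work. For sums of square roots it is open whether comparison is really harder than approximation. For SHAP we prove that it is, provided the counting hierarchy does not collapse.

## 2 Background and Problem Statement

We consider features $X_0,\dots,X_n$ with finite domains, a data distribution $\Pr$, and a prediction function $F$. We follow the notation of Van den Broeck et al. (2021). In particular, the instance being explained is $\mathbf e=(1,\dots,1)$, and $X_i$ also denotes the function that returns the $i$-th feature.

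### 2.1 SHAP Explanations

For a set $S$ of features, let $\mathbf e_S$ be the event that all of them equal $1$. Put $v(S)=\mathbf E[F\mid \mathbf e_S]$, with $v(S)=0$ if $\Pr(\mathbf e_S)=0$. Reveal the features in a uniformly random order. The SHAP score of a feature is the expected change in $v$ at the moment it is revealed. For $X_0$ this gives

$$\mathrm{SHAP}(X_0)=\sum_{S\subseteq[n]}a_{|S|}\bigl(v(S\cup\{0\})-v(S)\bigr),\qquad a_k=\frac{k!\,(n-k)!}{(n+1)!},\tag{1}$$

where $[n]=\{1,\dots,n\}$. The weights $a_{|S|}$ sum to $1$. If $\Pr(\mathbf e)>0$, telescoping gives

$$\sum_{i=0}^n\mathrm{SHAP}(X_i)=F(\mathbf e)-\mathbf E[F].\tag{2}$$

### 2.2 Computational Problems

Our upper bounds hold for two large classes. The class $\mathtt{CIRC}$ contains the integer-valued functions given by Boolean circuits. After scaling by a common denominator, it covers linear models and tree ensembles with rational parameters. The class $\mathtt{FG}$ contains the distributions given by factor graphs with explicit nonnegative rational tables, where latent variables are allowed.

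Our lower bounds use only the function $X_0$ and the class $\mathtt{BN}_4$. This class contains the Bayesian networks with rational tables in which every variable is a binary feature with at most four parents, and in which $\Pr(\mathbf e)>0$. An inclusion between classes means that representations can be converted in polynomial time.

**Definition 1.** Let $\mathtt F$ be a class of functions and $\mathtt{PR}$ a class of distributions. Each problem below receives $F\in\mathtt F$ and $\Pr\in\mathtt{PR}$.

- The *expectation problem* $\mathtt E(\mathtt F,\mathtt{PR})$ asks for $\mathbf E[F]$.
- The *numerical problem* $\texttt{N-SHAP}(\mathtt F,\mathtt{PR})$ also receives a feature $X$ and an integer $b$ in unary. It asks for a rational within $2^{-b}$ of $\mathrm{SHAP}(X)$.
- The *decision problem* $\texttt{D-SHAP}(\mathtt F,\mathtt{PR})$ also receives a feature $X$ and a rational $t$. It asks whether $\mathrm{SHAP}(X)>t$.

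We do not ask for the exact score as output, because it can have exponentially many bits (Corollary 8).

We write $\le^P$ for deterministic polynomial-time Cook reductions and $\equiv^P$ for the resulting equivalence. Hardness refers to these reductions unless stated otherwise. The problem #SAT asks for the number of satisfying assignments of a circuit. Oracles for #SAT, #P and PP are interchangeable, and the equivalence of #P and PP oracles relativizes.

The *counting hierarchy* is the union of $\mathrm{PP}$, $\mathrm{PP}^{\mathrm{PP}}$, $\mathrm{PP}^{\mathrm{PP}^{\mathrm{PP}}}$, and so on. The following problem, MAJMAJSAT, is complete for $\mathrm{PP}^{\mathrm{PP}}$ (Wagner 1986; Torán 1991). Given a circuit $C(u,w)$ with $u,w\in\{0,1\}^k$, decide whether more than half of all $u$ have $C(u,w)=1$ for more than half of all $w$.

## 3 SHAP to Finite Precision

### 3.1 Equivalence to Inference

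We begin with the positive answer.

**Theorem 1.** *Let $\{X_0\}\subseteq\mathtt F\subseteq\mathtt{CIRC}$ and $\mathtt{BN}_4\subseteq\mathtt{PR}\subseteq\mathtt{FG}$. Then*
$$\texttt{N-SHAP}(\mathtt F,\mathtt{PR})\equiv^P\mathtt E(\mathtt F,\mathtt{PR})\equiv^P\#\mathrm{SAT}.$$

The equivalence of Van den Broeck et al. holds for each function separately, while Theorem 1 concerns classes. Their proof uses the fact that $1/\Pr(\mathbf e_S)$ factorizes over $S$, which fails here. We instead expand this reciprocal as a geometric series around a rough estimate. The estimate lies in the polynomial hierarchy, and its cost disappears under the outer sum.

### 3.2 Proof of Theorem 1

We use three known results. Here $\mathrm{GapP}^{O}$ is the class of differences of two functions in $\#\mathrm P^{O}$.

- (F1) Every #P function can be approximated within a factor of $2$ in deterministic polynomial time with a $\Sigma_2^p$ oracle (Stockmeyer 1985).
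- (F2) For every oracle $O$, the class $\mathrm{GapP}^O$ contains the integer functions computable in polynomial time with $O$. It is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms (Fenner, Fortnow, and Kurtz 1994).
- (F3) Every function in $\#\mathrm P^{\Sigma_2^p}$ is computable in polynomial time with a #P oracle (Toda and Watanabe 1992).

We first show that $\texttt{N-SHAP}(\mathtt{CIRC},\mathtt{FG})\le^P\#\mathrm{SAT}$. After renaming, the feature in question is $X_0$. Clear the denominators in each table, so that every assignment to the features and latent variables has a nonnegative integer weight. Let $D(S)$ be the total weight of the assignments that satisfy $\mathbf e_S$. Let $N(S)$ be the same sum with each weight multiplied by $F$. Then $D\in\#\mathrm P$ and $N\in\mathrm{GapP}$, and $v(S)=N(S)/D(S)$ whenever $D(S)>0$. Choose a polynomially bounded $L$ with $|F|\le 2^L$ and $D\le2^L$.

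By (F1), with a $\Sigma_2^p$ oracle we can compute an integer $h=h(S)\in[0,L+3]$ such that
$$2^{h}/8\le D(S)\le 2^{h}\qquad\text{whenever } D(S)>0 .$$
Indeed, if $d$ is the estimate of $D(S)$, take $h=\lceil\log_2 2d\rceil$, or $h=0$ if $d=0$. Let $r=6(L+b+1)$ and define
$$\tilde v(S)=\frac{N(S)}{2^{h}}\sum_{i=0}^{r-1}\Bigl(1-\frac{D(S)}{2^{h}}\Bigr)^{i}.$$
If $D(S)=0$, then $\tilde v(S)=v(S)=0$. Otherwise $\tilde v(S)=v(S)\bigl(1-(1-D(S)/2^h)^r\bigr)$, and so
$$|\tilde v(S)-v(S)|\le2^L(7/8)^r\le2^{-b-1}.$$
Replacing $v$ by $\tilde v$ in (1) therefore changes the score by at most $2^{-b}$.

By (F2), the integer
$$2^{(L+3)r}\,\tilde v(S)=N(S)\sum_{i=0}^{r-1}\bigl(2^h-D(S)\bigr)^i\,2^{(L+3)r-h(i+1)}$$
is a $\mathrm{GapP}^{\Sigma_2^p}$ function of $S$ and the input. By (F2) again, the modified score times $(n+1)!\,2^{(L+3)r}$ is a $\mathrm{GapP}^{\Sigma_2^p}$ function of the input. By (F3) it can be computed with a #SAT oracle.

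Next, $\mathtt E(\mathtt{CIRC},\mathtt{FG})\le^P\#\mathrm{SAT}$, because $\mathbf E[F]=N(\emptyset)/D(\emptyset)$.

For the converse reductions, take a circuit of fan-in two with $k$ inputs and $M$ satisfying assignments. Form the usual network with a fair coin for each input and a deterministic variable for each gate, and call the output $X_0$. Add one more fair coin which, when it equals $1$, forces all variables to $1$. This network is in $\mathtt{BN}_4$, and $\mathbf E[X_0]=1/2+M/2^{k+1}$. So $M$ is determined by one expectation. By (2), it is also determined by the scores of $F=X_0$ to $k+n+3$ bits. ∎

## 4 Beyond Finite Precision

Theorem 1 solves the decision problem with an inference oracle whenever the score and the threshold differ by at least $2^{-\mathrm{poly}}$. Without that promise the problem is a full level harder.

**Theorem 2.** *The problem $\texttt{D-SHAP}(\{X_0\},\mathtt{BN}_4)$ is $\mathrm{PP}^{\mathrm{PP}}$-hard, even when the feature is $X_0$ and the threshold is $1/2$.*

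**Corollary 3.** *If $\texttt{D-SHAP}(\{X_0\},\mathtt{BN}_4)$ reduces to $\mathtt E(\mathtt{CIRC},\mathtt{FG})$ or to $\texttt{N-SHAP}(\mathtt{CIRC},\mathtt{FG})$, then the counting hierarchy equals $\mathrm P^{\mathrm{PP}}$.*

Indeed, Theorems 1 and 2 would give $\mathrm{PP}^{\mathrm{PP}}\subseteq\mathrm P^{\mathrm{PP}}$. Since $\mathrm{PP}^{\mathrm P^{\mathrm{PP}}}=\mathrm{PP}^{\mathrm{PP}}$, every higher level then collapses by induction.

**Corollary 4.** *For the linear model $F=X_0+X_1$ over $\mathtt{BN}_4$, deciding whether $\mathrm{SHAP}(X_0)>\mathrm{SHAP}(X_1)$ is $\mathrm{PP}^{\mathrm{PP}}$-hard.*

To see this, add an independent fair coin to a network from Theorem 2, and renumber so that it is $X_1$. Revealing the coin always increases $v$ by $1/2$, so its score is $1/2$. The change caused by revealing $X_0$ is the same as before, so the score of $X_0$ is unchanged.

### 4.1 Three Lemmas on Sums of Fractions

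The proof of Theorem 2 works with succinctly described sums.

**Definition 2.** A *counting function* has the form $f(s)=|\{w:C(s,w)=1\}|$ and is represented by the circuit $C$. A *plain sum* and a *counting sum* are, respectively, expressions
$$\sum_{s\in\{0,1\}^m}\frac{p(s)}{q(s)}\qquad\text{and}\qquad\sum_{s\in\{0,1\}^m}\frac{p(s)}{1+f(s)} .$$
Here $p$ and $q\ge1$ are integer functions computed in binary by circuits, and $f$ is a counting function.

As with #P, counting functions include all nonnegative integer functions computed by circuits, and they are effectively closed under addition and multiplication. In particular, every plain sum is a counting sum. We may index a sum by any efficiently recognizable set of short strings, by giving the other strings numerator $0$.

The first lemma says that the score of a trivial classifier can express every counting sum.

**Lemma 5.** *Given a counting sum with value $\Sigma$, one can construct in polynomial time a network in $\mathtt{BN}_4$ such that, for $F=X_0$,*
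$$\mathrm{SHAP}(X_0)=\tfrac12+c\,\Sigma\qquad\text{for some } 0<c\le1 .$$

The numerators of a counting sum have polynomially many bits. The second lemma lets us use coefficients with exponentially many bits, provided they all carry a common tiny factor. This factor is
$$\delta_K=\int_0^1x^K(1-x)^K\,dx,\qquad 0<\delta_K\le4^{-K}.$$

**Lemma 6.** *Given integers $K\ge2$, $\alpha\ge1$ and $\nu\ge1$ in binary with $\alpha^\nu\le2^K$, one can construct a plain sum whose value is exactly $\alpha^\nu\delta_K$, in polynomial time with a #SAT oracle.*

The third lemma uses such coefficients to simulate an inner threshold. For large $y$, the fraction $1/(j^2+y^2)$ hardly changes when $y$ grows by one. An alternating sum of these fractions with Gaussian weights shrinks by a constant factor.

**Lemma 7.** *Let $y_0\ge2$ and $B\ge8y_0^2$ be integers, and put*
$$R(y)=\sum_{|j|<B}\frac{(-1)^j\,(1-1/B)^{j^2}}{j^2+y^2}.$$
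*Then $0<R(y)\le8e^{-\pi(y-y_0)}R(y_0)$ for all $y\in[y_0,2y_0]$.*

The lemmas are proved in Appendices A, B and C. Applying Lemma 5 to the sum from Lemma 6 with $\alpha=\nu=1$ and $K=2^k$ already gives an unconditional statement.

**Corollary 8.** *For every $k\ge1$ there is a network in $\mathtt{BN}_4$ of size $k^{O(1)}$ such that, for $F=X_0$,*
$$0<\mathrm{SHAP}(X_0)-\tfrac12\le4^{-2^k}.$$
*In particular, the denominator of this score has at least $2^k$ bits.*

### 4.2 Proof of Theorem 2

Assume an oracle that decides whether $\mathrm{SHAP}(X_0)>1/2$. By Lemma 5, it decides whether a counting sum is positive. It therefore solves #SAT, by binary search on $M$ in the plain sum $\sum_sC(s)-M$. So we may use Lemma 6. We now solve MAJMAJSAT for a circuit $C(u,w)$ with $u,w\in\{0,1\}^k$ and $k\ge1$.

**Step 1: a counting function whose minimum marks a majority.** Let $f(u)$ be the number of $w$ with $C(u,w)=1$, and let $\bar f(u)=2^k-f(u)$. Both are counting functions. Let $Z$ be the number of $u$ with $f(u)>2^{k-1}$. Our task is to decide whether $Z>2^{k-1}$.

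For each $u$ and each integer $c$ with $2^{k-1}<c\le2^k$, define
$$y(u,c)=1+(k+1)\bigl(f(u)^2+2c\,\bar f(u)+(2^k-c)^2\bigr).$$
This expression shows that $y-1$ is a counting function. Expanding it gives
$$y(u,c)=y_0+(k+1)\,(f(u)-c)^2,\qquad y_0=1+(k+1)4^k .$$
There are $4^k/2$ pairs $(u,c)$, and exactly $Z$ of them have $y=y_0$. All the others have $y_0+k+1\le y\le2y_0$.

**Step 2: counting the minima.** Let $B=2^\beta$ be the least power of two with $B\ge8y_0^2$, so that $\beta=O(k)$. Take $R$ from Lemma 7. Since $8e^{-\pi(k+1)}<4^{-k}$, we have
$$Z\cdot R(y_0)\;\le\;\sum_{u,c}R(y(u,c))\;<\;\bigl(Z+\tfrac12\bigr)R(y_0).$$
Hence $Z>2^{k-1}$ if and only if the following number is positive:
$$\Delta=2\sum_{u,c}R(y(u,c))-(2^k+1)\,R(y_0).$$

**Step 3: writing a multiple of $\Delta$ as a counting sum.** The obstacle is that the weights $(1-1/B)^{j^2}$ have exponentially many bits. There are also exponentially many of them, but each is a short product of numbers from a short list.

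Put $K=B^3$. For $0\le i<2\beta$ we have $B^{2^i}\le B^{B^2}\le2^K$. So Lemma 6 provides $4\beta$ plain sums with values
$$\Gamma_{i,0}=B^{2^i}\delta_K,\qquad\Gamma_{i,1}=(B-1)^{2^i}\delta_K .$$
Pad them to a common index length. For $|j|<B$, write $j^2=\sum_{i<2\beta}b_i2^i$ in binary. Then
$$\prod_{i<2\beta}\Gamma_{i,b_i}=\kappa\,(1-1/B)^{j^2},\qquad\kappa=\delta_K^{2\beta}B^{B^2-1}.$$
The factor $\kappa$ is positive and does not depend on $j$.

Substitute these products into $\kappa\Delta$ and multiply out. The result is a sum indexed by tuples $(u,c,j,s_0,\dots,s_{2\beta-1})$, together with tuples $(j,s_0,\dots,s_{2\beta-1})$ for the last term of $\Delta$. Each summand has the form
$$\frac{P}{Q\,(j^2+y^2)},$$
where $y$ is $y(u,c)$ or $y_0$, and the integers $P$ and $Q\ge1$ are computable from the index in polynomial time. Moreover,
$$Q(j^2+y^2)-1=(Q-1)+Q\bigl(j^2+2(y-1)+(y-1)^2\bigr)$$
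is a counting function of the index. Thus $\kappa\Delta$ is a counting sum of polynomial size, and one more oracle call decides whether it is positive. ∎

## 5 Upper Bounds for the Decision Problem

We now show that Theorem 2 finds the right level, and that the extra level depends on the denominators $\Pr(\mathbf e_S)$ being hard. A class of distributions has *tractable marginals* if the probability of every partial assignment to the features can be computed exactly in polynomial time.

**Theorem 9.**

1. *The problem $\texttt{D-SHAP}(\mathtt{CIRC},\mathtt{FG})$ is in $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$.*
2. *If $\mathtt{PR}$ has tractable marginals, then $\texttt{D-SHAP}(\mathtt{CIRC},\mathtt{PR})$ is in $\mathrm{BPP}^{\mathrm{PP}}$.*

Both items follow from one lemma, proved in Appendix D.

**Lemma 10.** *Let $O$ be an oracle. Suppose that $m$ is polynomial in the input size, and that integers $p(s)$ and $q(s)\ge1$ are computable from the input and $s\in\{0,1\}^m$ in polynomial time with $O$. Then the sign of $\sum_sp(s)/q(s)$ can be computed in bounded-error randomized polynomial time with a $\#\mathrm P^O$ oracle.*

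For item 1, Equation (1) writes $\mathrm{SHAP}(X_0)-t$ as a sum of fractions that are computable with a PP oracle. For item 2, we also expand each $v(S)$ with $\Pr(\mathbf e_S)>0$ as the sum of $F(\mathbf x)\Pr(\mathbf x)/\Pr(\mathbf e_S)$ over the instances $\mathbf x$ that satisfy $\mathbf e_S$. These fractions need no oracle. This proves Theorem 9.

**Corollary 11.** *Let $\mathtt F\subseteq\mathtt{CIRC}$ contain all the functions $X_i$. Under randomized Cook reductions, $\texttt{D-SHAP}(\mathtt F,\mathtt{PR})$ is equivalent to*

1. *MAJMAJSAT, if $\mathtt{PR}$ is the class of Bayesian networks, of Markov networks, or of factor graphs;*
2. *#SAT, if $\mathtt{PR}$ is the class of empirical distributions, or of smooth and decomposable probabilistic circuits.*

Item 1 combines Theorems 2 and 9. The classes in item 2 have tractable marginals, and both contain the empirical distributions. Van den Broeck et al. (2021) prove that computing the exact scores of the functions $X_i$ over empirical distributions is #P-hard. For a dataset with $m$ rows, such a score lies in $[-1,1]$ when the features are binary, and it is an integer multiple of $1/((n+1)!\,m!)$. Binary search therefore recovers it from the decision problem.

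## 6 Perspectives and Conclusions

Over general graphical models, averaging conditional expectations adds nothing to the cost of inference, up to polynomial factors, as long as polynomial precision suffices. It adds one level of the counting hierarchy when a score must be compared exactly with a threshold or with another score. A system that ranks features can avoid this extra cost by treating scores within $2^{-b}$ of each other as tied.

Two questions remain open. Our lower bound is deterministic while our upper bound is randomized, and we do not know whether the decision problem lies in $\mathrm P^{\mathrm{PP}^{\mathrm{PP}}}$. Our hard networks also contain deterministic tables, and we do not know whether Theorem 2 holds for strictly positive networks.

## A Proof of Lemma 5

Every variable of the network will be a feature, so coalitions may contain auxiliary variables such as gates. We must make all unwanted coalitions cancel exactly, because no error can be tolerated.

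**Step 1: removing the numerators.** Let $\Sigma=\sum_sp(s)/(1+f(s))$, and choose $L\ge1$ with $|p|<2^L$. Consider strings $z=(s,i,\sigma)$, where $i$ is an $L$-bit number and $\sigma$ is a bit. Let $m\ge2$ now denote the length of $z$, and put $\chi(z)=(-1)^{z_1+\dots+z_m}$. Define the counting function
$$g(z)=\begin{cases}2f(s)&\text{if } i<|p(s)|\text{ and }\chi(z)=\operatorname{sign}p(s),\\ 2+4f(s)&\text{otherwise.}\end{cases}$$
For fixed $s$ and $i$, the two values of $\sigma$ give opposite values of $\chi$. The two corresponding terms $\chi(z)/(2+g(z))$ cancel if $i\ge|p(s)|$. Otherwise they add up to $\operatorname{sign}p(s)/(4+4f(s))$. Hence
$$\sum_{z\in\{0,1\}^m}\frac{\chi(z)}{2+g(z)}=\frac\Sigma4.\tag{3}$$

Let $C(z,w)$, with $w\in\{0,1\}^\lambda$, be a circuit of fan-in at most two that represents $g$. By adding a bit to $w$ and requiring it to be $1$, we may assume $C(z,0\cdots0)=0$.

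**Step 2: the network.** A root $T$ equals $1$ with probability $1/(2^{m+\lambda}+1)$ and is a parent of every other variable. If $T=1$, then $X_0$ is a fair coin and all other variables equal $1$. If $T=0$, the variables behave as follows, where $O_0$ and $P_0$ stand for the constant $0$.

- For $i\in[m]$, the variable $U_i$ is a fair coin and $\bar U_i=1-U_i$.
- For $j\in[\lambda]$, the variable $W_j$ is a fair coin and $O_j=O_{j-1}\vee W_j$.
- Each gate of $C(U,W)$ has a variable. It equals $0$ if $O_\lambda=0$, and otherwise it applies the gate to the variables of its inputs.
- The variable $A$ equals $1$ if $O_\lambda=0$, and otherwise it copies the output gate.
- For $i\in[m-1]$, the variable $P_i$ equals $P_{i-1}\oplus U_i$ if $O_\lambda=0$, and otherwise it equals $0$.
- The variable $X_0$ equals $P_{m-1}\oplus U_m$ if $O_\lambda=0$, and otherwise it is a fair coin.

Each variable has at most four parents, and $\Pr(\mathbf e)>0$. So the network is in $\mathtt{BN}_4$. We identify the variables other than $X_0$ with $[n]$.

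The distribution is a uniform mixture of $2^{m+\lambda}+1$ *scenarios*, each of which fixes all variables in $[n]$. One scenario has $T=1$. The others have $T=0$ and $(U,W)=(z,w)$, and they are of two kinds.

| Scenario | $W_j$, $O_j$, gates | $P_i$ | $A$ | $X_0$ |
|---|---|---|---|---|
| *signal* ($w=0$) | all $0$ | $z_1\oplus\dots\oplus z_i$ | $1$ | $z_1\oplus\dots\oplus z_m$ |
| *noise* ($w\ne0$) | determined by $z,w$ | $0$ | $C(z,w)$ | fair coin |

**Step 3: the score.** For $S\subseteq[n]$, let $D(S)\ge1$ be the number of scenarios that satisfy $\mathbf e_S$. Let $M(S)$ be the sum of $\chi(z)$ over the signal scenarios among them. Then $v(S\cup\{0\})=1$ and
$$1-v(S)=\Pr(X_0=0\mid\mathbf e_S)=\frac12+\frac{M(S)}{2D(S)}.$$
By (1),
$$\mathrm{SHAP}(X_0)=\frac12+\frac12\sum_{S\subseteq[n]}a_{|S|}\frac{M(S)}{D(S)}.\tag{4}$$
We divide the coalitions into three groups.

1. *$S$ contains $T$, some $W_j$, some $O_j$, or a gate.* No signal scenario satisfies $\mathbf e_S$, so $M(S)=0$.

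2. *$S$ is not in group 1, and it contains some $P_i$ or omits $A$.* Obtain $S'$ from $S$ by exchanging $U_m$ and $\bar U_m$. This map is a size-preserving involution of the group. Flipping $z_m$ matches the signal scenarios of $S$ with those of $S'$, because no $P_i$ depends on $z_m$. It also negates $\chi$, so $M(S')=-M(S)$.

   If $S$ contains some $P_i$, then no noise scenario satisfies $\mathbf e_S$ or $\mathbf e_{S'}$. Otherwise $S$ contains only variables $U_i$ and $\bar U_i$, and flipping $z_m$ matches the noise scenarios as well. In both cases $D(S')=D(S)$. So the group contributes $0$ to (4).

3. *$S$ consists of $A$ and some of the variables $U_i,\bar U_i$.* If $S$ contains both members of a pair, no signal scenario satisfies $\mathbf e_S$. If it contains neither member of some pair, summing over the corresponding $z_i$ gives $M(S)=0$. In the remaining case, $|S|=m+1$ and $S$ specifies a unique string $z$. Then $M(S)=\chi(z)$ and $D(S)=2+g(z)$. This counts the scenario $T=1$, one signal scenario, and $g(z)$ noise scenarios.

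Combining (3) and (4), we obtain $\mathrm{SHAP}(X_0)=\frac12+\frac{a_{m+1}}8\,\Sigma$. ∎

## B Proof of Lemma 6

The integral $\delta_K$ is taken from elementary lower bounds on the number of primes (Nair 1982). It is exponentially small in $K$, yet it is a sum of fractions with denominators at most $2K+1$:
$$\delta_K=\sum_{j=0}^K\frac{(-1)^j\binom Kj}{K+j+1}.\tag{5}$$
The numerators are too long for a plain sum. We first shorten them by working modulo $1$, and then restore the integer part.

**Step 1: prime-power denominators.** Fix $j$ and put $d=K+j+1$. For each prime $\ell$ dividing $d$, let $\ell^a$ be the largest power of $\ell$ that divides $d$. Let $u_{j,\ell}$ be the inverse of $d/\ell^a$ modulo $\ell^a$. By the Chinese remainder theorem, $\sum_\ell u_{j,\ell}\,d/\ell^a\equiv1\pmod d$. That is,
$$\frac1d\equiv\sum_{\ell\mid d}\frac{u_{j,\ell}}{\ell^a}\pmod 1.\tag{6}$$

**Step 2: binomial coefficients as sums of easy terms.** Write $\Lambda=\mathbb Z/\ell^a\mathbb Z$. Let $r$ be least such that $Q=\ell^r>K+1$. Let $\mathcal G$ be the set of monic polynomials $g\in\Lambda[x]$ of degree at most $r$ that are irreducible modulo $\ell$ and divide $x^{Q-1}-1$. For $g\in\mathcal G$, let $\mathrm{tr}_j(g)\in\Lambda$ be the trace of multiplication by $x^{Q-1-j}(1+x)^K$ on the free $\Lambda$-module $\Lambda[x]/(g)$.

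**Claim 1.** $\ \sum_{g\in\mathcal G}\mathrm{tr}_j(g)\equiv(Q-1)\binom Kj\pmod{\ell^a}$.

*Proof.* Modulo $\ell$, the polynomial $x^{Q-1}-1$ is a product of distinct monic irreducibles of degree at most $r$. By Hensel's lemma, each of them has a unique monic lift that divides $x^{Q-1}-1$ in $\Lambda[x]$. These lifts are pairwise comaximal, and their product is $x^{Q-1}-1$. They are exactly the members of $\mathcal G$. Hence
$$\Lambda[x]/(x^{Q-1}-1)\cong\prod_{g\in\mathcal G}\Lambda[x]/(g),$$
and the sum in the claim is the trace of $x^{Q-1-j}(1+x)^K$ on the left-hand ring.

On that ring, multiplication by a power of $x$ shifts the monomial basis cyclically. Its trace is $Q-1$ if the exponent is divisible by $Q-1$, and $0$ otherwise. In the expansion $\sum_i\binom Kix^{Q-1-j+i}$ we have $|i-j|\le K<Q-1$, so only $i=j$ contributes. ∎

**Step 3: a plain sum with the right fractional part.** Form a sum indexed by triples $(j,\ell,g)$, where $0\le j\le K$, the prime $\ell$ divides $K+j+1$, and $g\in\mathcal G$. The term for such a triple is
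$$\frac{\bigl(\alpha^\nu\,(-1)^j\,u_{j,\ell}\,(Q-1)^{-1}\,\mathrm{tr}_j(g)\bigr)\bmod\ell^a}{\ell^a},$$
where the inverse is taken modulo $\ell^a$. By (5), (6) and Claim 1, the value $V$ of this sum satisfies $V\equiv\alpha^\nu\delta_K\pmod1$.

We check that this is a plain sum that can be constructed in polynomial time. We have $\ell^a\le2K+1$, $Q\le\ell(K+1)$ and $r=O(\log K)$, so a triple has $O(\log^2K)$ bits. Primality of $\ell$ is decidable in polynomial time (Agrawal, Kayal, and Saxena 2004). A nonconstant monic $g$ is irreducible modulo $\ell$ exactly when it is coprime to $x^{\ell^i}-x$ modulo $\ell$ for all $1\le i\le(\deg g)/2$. This test, the test that $g$ divides $x^{Q-1}-1$, the trace, and $\alpha^\nu\bmod\ell^a$ can all be computed by repeated squaring and the Euclidean algorithm.

**Putting It Together.** Since $0<\alpha^\nu\delta_K\le2^{-K}\le1/4$, we have $V=\rho+\alpha^\nu\delta_K$, where $\rho$ is the integer nearest to $V$. Write the sum as $\sum_{s\in\{0,1\}^m}p(s)/q(s)$, and note that $0\le p<q$. One #SAT call computes
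$$\sum_s\bigl\lfloor2^{m+3}p(s)/q(s)\bigr\rfloor .$$
This determines $V$ to within $1/8$, and hence determines $\rho$. Appending the term $-\rho/1$ gives a plain sum with value exactly $\alpha^\nu\delta_K$. ∎

## C Proof of Lemma 7

We use two classical identities, the partial fraction expansion of $1/\sinh$ and Jacobi's theta transformation. For $y,\tau>0$,
$$H(y):=\sum_{j\in\mathbb Z}\frac{(-1)^j}{j^2+y^2}=\frac{\pi}{y\sinh\pi y},$$
$$\theta(\tau):=\sum_{j\in\mathbb Z}(-1)^je^{-\tau j^2}=2\sqrt{\pi/\tau}\,\sum_{i\ge0}e^{-\pi^2(2i+1)^2/(4\tau)}.$$
For $0<\tau\le1$, the second identity gives
$$0<\theta(\tau)\le4\tau^{-1/2}e^{-\pi^2/(4\tau)}\le e^{-1/\tau}.\tag{7}$$
The last step holds because $4\sqrt x\le e^{(\pi^2/4-1)x}$ for $x\ge1$.

Put $h=-\ln(1-1/B)$, so that $1/B\le h\le2/B$. Fix $y\in[y_0,2y_0]$. Then $hy^2\le1$ and $B\ge32$. Let $R_\infty(y)$ be the sum that defines $R(y)$, extended to all $j\in\mathbb Z$. The added terms are small:
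$$|R(y)-R_\infty(y)|\le e^{-hB^2}\sum_{|j|\ge B}j^{-2}\le e^{-B}.$$

Since $\sum_j1/(j^2+y^2)$ converges, we may integrate term by term to obtain
$$\int_0^he^{-\tau y^2}\theta(\tau)\,d\tau=H(y)-e^{-hy^2}R_\infty(y).$$
By (7), the integral lies between $0$ and $he^{-1/h}$. Therefore
$$\bigl|R(y)-e^{hy^2}H(y)\bigr|\le\frac{2e}{B}\,e^{-B/2}+e^{-B}\le e^{-B/2}\le e^{-8y_0},$$
where the last step uses $B\ge8y_0^2$ and $y_0\ge2$. On the other hand,
$$H(y)\ge H(2y_0)\ge\frac\pi{y_0}\,e^{-2\pi y_0}\ge2e^{-8y_0}.$$
As $1\le e^{hy^2}\le e$, it follows that
$$\tfrac12H(y)\le R(y)\le4H(y).$$
In particular $R(y)>0$. Finally, $\sinh\pi y\ge e^{\pi(y-y_0)}\sinh\pi y_0$, and so
$$R(y)\le4H(y)\le4e^{-\pi(y-y_0)}H(y_0)\le8e^{-\pi(y-y_0)}R(y_0).\qquad∎$$

## D Proof of Lemma 10

We locate the leading bit of the sum by binary search, using a random prime to test whether all higher bits vanish. The idea comes from randomized protocols for comparing integers (Nisan 1993).

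Let $\Sigma$ be the value of the sum, and choose a polynomially bounded $L$ with $|p|,q\le2^L$. Put
$$I=L2^m+L+m+2,\qquad Y_i=2^{\,i-L-m}\,\Sigma\quad(0\le i\le I).$$
Then $|Y_0|\le1$. If $\Sigma\ne0$, then $|\Sigma|\ge1/\prod_sq(s)\ge2^{-L2^m}$, and so $|Y_I|\ge4$.

**Step 1: computing $Y_i$ modulo a prime.** Let $\ell\ge11$ be a prime with polynomially many bits, and put $q'(s)=2^{L+m}q(s)$. The number $Y_i$ differs by an integer multiple of $\ell$ from
$$\sum_s\frac{\bigl(2^ip(s)\bigr)\bmod\bigl(\ell\,q'(s)\bigr)}{q'(s)}.$$
Each term is nonnegative, and by repeated squaring it is computable in polynomial time with $O$. Round each term down to a multiple of $2^{-m-3}$, and add the rounded terms with one call to $\#\mathrm P^O$. Subtract a multiple of $\ell$ to obtain a rational $z_i\in(-\ell/2,\ell/2]$. Then $Y_i-z_i$ is within $1/8$ of a multiple of $\ell$. Since $\ell\ge11$,
$$|Y_i|\le5\quad\Longrightarrow\quad|z_i-Y_i|\le\tfrac18.\tag{8}$$

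**Step 2: choosing the prime.** Call $\ell$ *bad* if it divides a nonzero integer within distance $3$ of some $Y_i$. There are at most $7(I+1)$ such integers, each of absolute value at most $2^{I+1}$. So there are at most $7(I+1)^2$ bad primes. By the prime number theorem, for a large enough constant $c$, a uniformly random prime with $c\lceil\log_2I\rceil$ bits is bad with probability below $1/10$. Such a prime can be sampled in polynomial time with failure probability below $1/10$.

Assume that $\ell$ is not bad. If $|z_i|\le2$, then $Y_i$ is within $17/8$ of a multiple of $\ell$, and that multiple must be $0$. Thus
$$|z_i|\le2\quad\Longrightarrow\quad|Y_i|\le\tfrac{17}8.\tag{9}$$

**Putting It Together.** If $|z_I|\le2$, then $\Sigma=0$ by (9). Otherwise $|z_I|>2$, while $|z_0|\le2$ by (8). Binary search then finds an index $i$ with $|z_i|\le2<|z_{i+1}|$, using $O(\log I)$ oracle calls. The search only maintains these two conditions at its endpoints, so it needs no monotonicity. By (9) we have $|Y_{i+1}|\le17/4$, and by (8) the number $z_{i+1}$ is within $1/8$ of $Y_{i+1}$. Since $|z_{i+1}|>2$, it has the same sign as $Y_{i+1}$, which is the sign of $\Sigma$. ∎
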